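# Noisy SIGNSGD Is More Private After Many Rounds, and More Private Still After a Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy SIGNSGD lets each worker transmit one randomized bit per gradient coordinate. (Jin & Dai, 2025) argues that, as the dimension grows, one round satisfies Gaussian differential privacy (GDP) with a squared parameter $\mu_0^2$ equal to $2/\pi$ times that of the Gaussian mechanism. However, this limit is computed for one dense pair of gradients, and it fails for sparse ones. In this paper, we determine the worst-case amplification over a whole training run. First, we prove a non-asymptotic guarantee for every dimension and all adaptively chosen gradients. When the clipping threshold is at most $1.6$ noise standard deviations, $T$ rounds are $\mu$-GDP with $\mu^2=\mu_0^2(T+\ln(1+T)+5/2)$. Then, we show that the logarithm is necessary and find its coefficient: at a fixed total budget, the optimal value is $\mu_0^2\big(T+(\frac{1}{3\sqrt{2\pi e}}+o(1))\ln T\big)$. Finally, we derive the asymptotically tight central privacy of averaging and of majority voting. The vote multiplies the squared parameter by a second factor of $2/\pi$, which answers a question left open in (Jin & Dai, 2025).

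## 1. Introduction

Large models are commonly trained by many workers that exchange gradients with a server. The gradients are expensive to transmit, and they reveal information about the local data. Noisy SIGNSGD (Chen et al., 2020) addresses both problems: each worker perturbs its gradient with Gaussian noise and sends the signs. This compressor is called G-NoisySign.

By post-processing, G-NoisySign is at least as private as the Gaussian mechanism. The main theorem of (Jin & Dai, 2025, Theorem 2) asserts more. For gradients of norm at most $C$ and noise variance $\sigma^2$, it states that the tradeoff function converges, as the dimension $d\to\infty$, to that of $\mu_0$-GDP, where
$$\mu_0=\sqrt{\frac2\pi}\cdot\frac{2C}{\sigma}.\tag{1}$$

Three issues remain. First, the limit is computed for a single dense pair of inputs, and we will see that this pair is not the worst case. Second, a limit theorem does not certify a finite training run, in which the gradients depend on earlier messages. Third, the privacy effect of the majority vote at the server is left open. This paper makes the following contributions.

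- We show that a single round has no worst-case amplification of the GDP parameter in any dimension. We then prove an exact GDP guarantee for generic sign-based compressors under adaptive composition. For G-NoisySign, it recovers the factor $2/\pi$ for all inputs at the cost of $\mathcal O(\ln T)$ additional rounds.
- We prove matching upper and lower bounds on this cost, including its leading constant.
- We determine the worst-case central tradeoff functions of averaging and majority voting over $M$ workers with arbitrarily heterogeneous gradients, up to an error of $\mathcal O(\ln M/\sqrt M)$.

## 2. Related Work

**Privacy of Sign-based Compressors:** (Guo et al., 2023) gives Rényi guarantees for a numerically designed one-bit mechanism, and (Jang et al., 2024) combines signs with logistic noise (L-NoisySign). (Hu et al., 2024) studies data-dependent amplification for G-NoisySign. The factor $2/\pi$ appears in its Fisher information formula at the origin.

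The closest work is (Jin & Dai, 2025), from which we take the model, the generic compressor and the constant (1). Our guarantees hold for all inputs, in finite dimension and under adaptivity.

**Conversion and Adaptive Composition:** The optimal conversion of $\rho$-zero-concentrated DP to GDP has $\mu^2\ge\pi\rho$ (Chen et al., 2026). Even with $\rho=T\mu_0^2/2$, it therefore loses the entire gain over the Gaussian mechanism. Tracking products of tradeoff functions along the realized history is invalid in general (Tran et al., 2026; Regehr et al., 2026). The adaptive central limit theorem of (Tran et al., 2026) has an additive error, which our local guarantees do not. We use the supermartingale approach to adaptive GDP of (Koskela et al., 2023).

Two further ideas are borrowed for Theorem 3. Changing the increments of a martingale near a threshold to produce a logarithm goes back to (Bolthausen, 1982). Sub- and supersolutions of the heat equation are used as potentials in (Kobzar et al., 2020).

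**Amplification by Aggregation:** A sum of bits is equivalent to their shuffle. Asymptotic analyses of shuffling are given in (Shvets, 2026; Takagi & Liew, 2026), including the Gaussian limit for binary randomized response in the former. Here we also optimize over all ways in which the workers can spread their norms across coordinates, and we quantify the effect of the vote.

## 3. Problem Setup and Preliminaries

### 3.1. Problem Setup

In each of $T$ rounds, worker $i\in\{1,\dots,M\}$ holds an input $\boldsymbol x_i\in\mathbb R^d$ with $\|\boldsymbol x_i\|_2\le C$ and sends $sign(\boldsymbol x_i+\mathcal N(0,\sigma^2\boldsymbol I))$, using fresh noise. The server releases the average of the messages (Scheme I) or its coordinate-wise sign (Scheme II). We write $r=C/\sigma$.

Neighboring datasets differ at worker 1, whose input is $\boldsymbol x$ under one dataset and $\boldsymbol x'$ under the other. As in (Jin & Dai, 2025), these may be any two points of the ball. The *local* adversary observes the messages of worker 1, and the *central* adversary observes the releases of the server. All inputs may be arbitrary functions of the observations from earlier rounds. Auxiliary randomness, such as mini-batch indices or, in the local case, the noise of the other workers, is handled by conditioning.

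Throughout, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\phi$.

### 3.2. $f$-Differential Privacy

**Definition 1** (Dong et al., 2022). *The tradeoff function $\mathcal T(P,Q)(\alpha)$ is the smallest type II error of a level-$\alpha$ test of $P$ against $Q$. A mechanism is $\mu$-GDP if its output laws on neighboring datasets always satisfy $\mathcal T(P,Q)\ge G_\mu$, where $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.*

Let $L=\ln(dQ/dP)$ be the privacy loss. For $y\in\mathbb R$ and $s\ge0$, define
$$\delta(y)=\mathbb E_P(1-e^{y+L})_+,\qquad F_s(y)=\mathbb E(1-e^{y+\sqrt sZ-s/2})_+ .$$
We use the following standard duality.

**Lemma 1** (Dong et al., 2022). *We have $\mathcal T(Q,P)(\alpha)=\sup_y\{1-\delta(y)-e^y\alpha\}$, and the same formula with $F_s$ in place of $\delta$ gives $G_{\sqrt s}$. A mechanism is $\sqrt s$-GDP if and only if $\delta\le F_s$ for all ordered pairs of neighboring datasets.*

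## 4. Local Differential Privacy of Noisy SIGNSGD

### 4.1. A Single Round

The proof of (Jin & Dai, 2025, Theorem 2) reduces to the *dense pair* $\boldsymbol x'=-\boldsymbol x=C\mathbf 1/\sqrt d$. This reduction does not hold for tradeoff functions.

**Proposition 1.** *For $T=1$ and every $d$, the smallest GDP parameter of G-NoisySign is $2r=\sqrt{\pi/2}\,\mu_0$.*

*Proof.* Post-processing gives $2r$-GDP. For the *sparse pair* $\boldsymbol x'=-\boldsymbol x=C\boldsymbol e_1$, the test that reads the first bit has both errors equal to $\Phi(-r)$. Hence $\mu$-GDP requires $\Phi(-r)\ge\Phi(r-\mu)$, i.e., $\mu\ge2r$. □

Thus no gain can be obtained by composing per-round GDP parameters, and we analyze all rounds together.

### 4.2. Exact GDP of Generic Sign-based Compressors

**Definition 2** (Cost of a bit). *A bit that equals $+1$ with probability $p\in(0,1)$ under one dataset and $p'\in(0,1)$ under the other has cost*
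$$w=-2\ln\big(4p(1-p)\big)-2\ln\big(4p'(1-p')\big).$$

**Theorem 1.** *Suppose that a mechanism releases finitely many bits. Suppose also that, for all neighboring datasets and along every history, the conditional costs of the bits are each at most $\omega$ and sum to at most $W$. Then the mechanism is $\mu$-GDP with*
$$\mu^2=W+A\omega\Big(\frac52+\ln\Big(1+\frac W\omega\Big)\Big),\tag{2}$$
*where $A=1$ if $\omega\le7$, and $A=8+2\omega e^{\omega/4}$ otherwise.*

*Sketch of Proof.* One bit of cost $w$, followed by a $\sqrt s$-GDP mechanism, is GDP with squared parameter $s+w+\mathcal O(w^2/s)$. Summing the excess terms backward in time gives the logarithm. Complete proofs of all theorems are in Appendix A. □

### 4.3. Privacy Amplification over Many Rounds

**Theorem 2.** *Suppose that all inputs also satisfy $\|\boldsymbol x\|_\infty\le c$, where $c=C$ is always allowed. Let $\omega=8c^2/(\pi\sigma^2)$, and let $A$ be as in Theorem 1. For every $d$ and $T$, Noisy SIGNSGD is locally $\mu$-GDP with*
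$$\mu^2=\mu_0^2\left[T+A\,\frac{c^2}{C^2}\Big(\frac52+\ln\Big(1+\frac{TC^2}{c^2}\Big)\Big)\right].\tag{3}$$
*In particular, $\mu^2=\mu_0^2(T+\ln(1+T)+5/2)$ is valid whenever $C\le1.6\sigma$. No value $\mu^2<T\mu_0^2$ is valid in all dimensions.*

**Remark 1.** *For $T=1$, $c=C/\sqrt d$ and $d\ge r^2$, (3) becomes $\mu^2=\mu_0^2\big(1+(5/2+\ln(1+d))/d\big)$. This turns the limit of (Jin & Dai, 2025) into a finite-dimensional guarantee. More generally, the squared parameter is $(1+o(1))T\mu_0^2$ whenever $TC^2/c^2\to\infty$ and $c/\sigma$ stays bounded. Either dense gradients or many rounds suffice.*

**Remark 2.** *For L-NoisySign with noise scale $b$, a coordinate costs at most $(x^2+x'^2)/(2b^2)$, since $\ln\cosh\theta\le\theta^2/2$. Theorem 1 then applies with $W=TC^2/b^2$ and $\omega=c^2/b^2$.*

### 4.4. The Optimal Second-order Term

The logarithm in (3) cannot be removed.

**Theorem 3.** *Fix $S>0$ and, for each $T$, choose $\sigma$ so that $T\mu_0^2=S$. Let $\mu_T$ be the smallest local GDP parameter that is valid in all dimensions for all inputs of norm at most $C$. As $T\to\infty$,*
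$$\mu_T^2=\mu_0^2\left[T+\Big(\frac1{3\sqrt{2\pi e}}+o(1)\Big)\ln T\right].\tag{4}$$

*Sketch of Proof.* Suppose that $n$ rounds remain, and that the accumulated privacy loss is at distance $z\mu_0\sqrt n$ from the threshold of the test. To leading order, a sparse round helps the adversary as much as $1+(1-z^2)/(6n)$ dense rounds. It is therefore best to use sparse gradients when $|z|<1$ and dense ones otherwise. Summing the gains gives $\frac16\mathbb E(1-Z^2)_+\ln T=\frac13\phi(1)\ln T$. □

## 5. Central Differential Privacy of Noisy SIGNSGD

We now turn to the two aggregation schemes. Define
$$g(t)=\big(2\Phi(\sqrt t)-1\big)^2,\qquad \Gamma(r)=\max_{0\le t\le r^2}\left\{\frac{g(t)}{1-g(r^2)}+\frac2\pi(r^2-t)\right\}.$$
Let $f_{\rm I}$ and $f_{\rm II}$ be the worst-case tradeoff functions of the $T$ releases under Schemes I and II. These are pointwise infima over all dimensions and all adaptive inputs of all workers.

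**Theorem 4.** *For every $B>0$ there is a constant $K_B$ such that the following holds. If $M\ge3$ is odd, $r\le B$ and $Tr^2\le BM$, then for $J\in\{{\rm I},{\rm II}\}$,*
$$\sup_\alpha|f_J(\alpha)-G_{\mu_J}(\alpha)|\le K_B\frac{\ln M}{\sqrt M},\qquad\text{where}\quad \mu_{\rm I}^2=\frac{4T\,\Gamma(r)}M,\quad \mu_{\rm II}^2=\frac2\pi\,\mu_{\rm I}^2 .\tag{5}$$

*Sketch of Proof.* In each coordinate, the bits of the other workers act as nearly Gaussian noise. Thresholding keeps at most a fraction $2/\pi$ of the Fisher information, with equality for a balanced vote. By convexity, the other workers provide the least protection when they put their whole norm on one common coordinate. Worker 1 then divides its norm between that coordinate and a dense remainder, which gives $\Gamma(r)$. □

**Remark 3.** *Averaging uncompressed Gaussian messages gives $\mu^2=4Tr^2/M$, while $\Gamma(r)=\frac2\pi r^2(1+\mathcal O(r^2))$ as $r\to0$. For small $r$ and large $M$, majority voting therefore permits about $\pi^2/4\approx2.47$ times as many rounds at the same central tradeoff. For large $r$ the comparison reverses, because $\Gamma(r)\ge g(r^2)/(1-g(r^2))$ grows exponentially in $r^2$.*

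## 6. Numerical Results

Table 1 evaluates the closed-form local bounds. Theorem 2 improves on post-processing for all $T\ge9$. At $T=500$, the training length used in (Jin & Dai, 2025), it is within $1.8\%$ of the optimal $\mu^2$.

*Table 1.* Bounds on $\mu^2/\mu_0^2$ for $c=C\le1.6\sigma$.

| $T$ | 10 | 100 | 500 | 10000 |
|---|---|---|---|---|
| Post-processing | 15.7 | 157.1 | 785.4 | 15708.0 |
| Theorem 2, upper bound | 14.9 | 107.1 | 508.7 | 10011.7 |
| Theorem 2, lower bound | 10 | 100 | 500 | 10000 |

## 7. Conclusion

Taking signs does not improve the worst-case GDP parameter of one round. Over many rounds, it multiplies the squared parameter by $2/\pi$, up to a logarithmic term whose leading constant we identified. Majority voting supplies a second factor of $2/\pi$ in the central model.

Theorem 4 has an additive error with an unspecified constant, so it does not certify a very small $\delta$ for a given $M$. Our lower bounds range over all adaptive inputs, and a particular loss function may admit better guarantees. Explicit central bounds and amplification by subsampling remain to be studied.

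## A. Proofs

### A.1. Notation

Let $\psi(\theta)=\ln\cosh\theta$, and define
$$q_s(y)=e^{-s/8}s^{-1/2}\phi(y/\sqrt s),\qquad \mathsf H_sf=q_s*f,\qquad v_s(y)=e^{-y/2}F_s(y).$$
The operators $\mathsf H_s$ form a semigroup with generator $\frac12(\partial_y^2-\frac14)$. For laws $P,Q$ with the same finite support, let $\mathsf Kf(y)=\sum_\xi\sqrt{P(\xi)Q(\xi)}\,f(y+L(\xi))$. Then
$$\mathbb E_P\big[e^{(y+L)/2}f(y+L)\big]=e^{y/2}\,\mathsf Kf(y).\tag{6}$$
For $L\sim\mathcal N(-s/2,s)$, the same identity holds with $\mathsf H_s$ in place of $\mathsf K$. Hence $v_s=\mathsf H_sv_0$, where $v_0(y)=e^{-y/2}-e^{-|y|/2}$. In the sense of distributions, $v_0''-v_0/4$ is the unit mass at $0$. Therefore
$$v_s''-v_s/4=q_s=2\,\partial_sv_s .\tag{7}$$
In particular, $v_s$ and $F_s$ are strictly increasing in $s$. With $\lambda=-y/s$, integrating (7) gives
$$v_{s+a}(y)-v_s(y)=\frac{q_s(y)}2\int_0^a\frac{e^{-\tau/8}}{\sqrt{1+\tau/s}}\exp\Big(\frac{\lambda^2\tau}{2(1+\tau/s)}\Big)d\tau .\tag{8}$$

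### A.2. Proof of Theorem 1

Write the two laws of a bit as $P(\xi)=e^{\theta\xi}/(2\cosh\theta)$ and $Q(\xi)=e^{\theta'\xi}/(2\cosh\theta')$ for $\xi=\pm1$. Its cost is then $w=4\psi(\theta)+4\psi(\theta')$.

**Lemma 2.** *Let $m(\lambda)=\sum_\xi\sqrt{P(\xi)Q(\xi)}\,e^{\lambda L(\xi)}$ and $\beta=(\lambda^2-1/4)/2$. Then $m(\lambda)\le e^{\beta w}$ if $\beta\ge0$, and $m(\lambda)\ge e^{\beta w}$ if $\beta\le0$.*

*Proof.* Put $u=2\lambda$. By exchanging $P$ and $Q$ and by continuity, we may assume $u>0$. With $t=\frac{1-u}2\theta+\frac{1+u}2\theta'$, direct computation gives
$$\ln m(\lambda)-\beta w=\psi(t)-\frac{u(u-1)}2\psi(\theta)-\frac{u(u+1)}2\psi(\theta').\tag{9}$$
The function $\psi$ is even and convex. Since $\tanh(x)/x$ decreases for $x>0$, it also satisfies $\psi(ax)\le a^2\psi(x)$ for $a\ge1$.

If $u\ge1$, then $t/u=\frac{u-1}{2u}(-\theta)+\frac{u+1}{2u}\theta'$ is a convex combination. Applying $\psi(t)\le u^2\psi(t/u)$ and then convexity shows that (9) is nonpositive.

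If $u\le1$, then $\theta'=\frac{2u}{1+u}\cdot\frac tu+\frac{1-u}{1+u}(-\theta)$ is a convex combination. Hence
$$\psi(\theta')\le\frac2{u(1+u)}\psi(t)+\frac{1-u}{1+u}\psi(\theta),$$
so (9) is nonnegative. □

**Lemma 3.** *If $w\le\omega$ and $s\ge5A\omega/2$, then $\mathsf Kv_s\le v_{s+w+Aw^2/(s-w)}$.*

*Proof.* Let $k=\mathsf Kv_0-v_0$. By (6) and Jensen's inequality, $k\ge0$, and $k$ vanishes outside $[-\max|L|,\max|L|]$. Integrating $k''-k/4$ against $e^{-\lambda t}$ gives $2\beta\int k(t)e^{-\lambda t}dt=m(\lambda)-1$. For either sign of $\beta$, and by continuity at $\beta=0$, Lemma 2 yields
$$\int k(t)e^{-\lambda t}dt\le\frac12\int_0^we^{\beta u}du .$$
The operators $\mathsf K$ and $\mathsf H_s$ commute. Taking $\lambda=-y/s$, we get
$$\mathsf Kv_s(y)-v_s(y)=q_s(y)\int k(t)e^{-\lambda t-t^2/(2s)}dt\le\frac{q_s(y)}2\int_0^we^{\beta u}du .\tag{10}$$
Next, substitute $\tau(u)=u+u^2/(s-u)$ in (8), so that $u=\tau/(1+\tau/s)$. For $\bar u<s$,
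$$v_{s+\tau(\bar u)}(y)-v_s(y)=\frac{q_s(y)}2\int_0^{\bar u}e^{\beta u}\chi(u)\,du,\qquad \chi(u)=\frac{e^{-u^2/(8(s-u))}}{(1-u/s)^{3/2}} .\tag{11}$$

Suppose that $\omega\le7$. For $u\le w$ we have $u/s\le2/5$, so $\frac{u^2}{8(s-u)}\le\frac{35}{24}\frac us\le-\frac32\ln(1-\frac us)$. Thus $\chi\ge1$, and (11) with $\bar u=w$ dominates (10).

Suppose that $\omega>7$. Take $\bar u=w+2\omega e^{\omega/4}w^2/s$, so that $\bar u\le2w\le s/2$. Then $\chi\ge e^{-w^2/s}$ on $[0,\bar u]$, and $\tau(\bar u)\le w+Aw^2/s$. Since $\beta\ge-1/8$, every value of $e^{\beta u}$ on $[w,\bar u]$ is at least $e^{-\omega/4}$ times every value on $[0,w]$. Therefore
$$\int_0^{\bar u}e^{\beta u}du\ge\Big(1+\frac{2\omega w}s\Big)\int_0^we^{\beta u}du\ge e^{w^2/s}\int_0^we^{\beta u}du,$$
where the last step uses $w^2/s\le1$. Again (11) dominates (10). □

We can now prove Theorem 1. Let $s(t)=t+A\omega(5/2+\ln(1+t/\omega))$. For $t\ge0$ and $w\le\omega$, the inequality $\ln(1+x)\ge x/(1+x/2)$ gives
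$$s(t+w)-s(t)-w\ge\frac{A\omega w}{t+\omega+w/2}\ge\frac{Aw^2}{s(t)-w}.$$
By Lemma 3, $\mathsf Kv_{s(t)}\le v_{s(t+w)}$.

Let $L_j$ and $W_j$ be the accumulated loss and cost after $j$ bits. The cost of each bit is determined by the preceding bits. By (6), $F_{s(W-W_j)}(y+L_j)$ is therefore a supermartingale under $P$. Since $F_0\le F_s$, we conclude that $\delta(y)\le F_{s(W)}(y)$ for all $y$. Lemma 1 completes the proof. □

### A.3. Proof of Theorem 2

From now on, inputs are measured in units of $\sigma$. The first inequality below is due to (Pólya, 1949).

**Lemma 4.** *We have $1-g(t)\ge e^{-2t/\pi}$ and $g(t)\le2t/\pi$. Moreover, $g$ is increasing and concave, and $1/(1-g)$ is convex.*

*Proof.* The quantity $\bar g(t)=1-g(t)$ is the standard Gaussian measure of the complement of the square $[-\sqrt t,\sqrt t]^2$. In polar coordinates,
$$\bar g(t)=\frac4\pi\int_0^{\pi/4}e^{-t/(2\cos^2\varphi)}d\varphi=\mathbb Ee^{-t\Xi},$$
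where $\Xi\in[1/2,1]$ and $\mathbb E\Xi=2/\pi$. Jensen's inequality gives the first bound, which implies the second. The representation also shows that $g$ is increasing and concave. Finally, $\bar g''\le|\bar g'|$ and $\bar g\le2|\bar g'|$, so $(1/\bar g)''=(2\bar g'^2-\bar g\bar g'')/\bar g^3\ge0$. □

Since $4\Phi(x)\Phi(-x)=1-g(x^2)$, a coordinate with inputs $x,x'$ costs at most $\frac4\pi(x^2+x'^2)\le\omega$. A round therefore costs at most $8r^2/\pi=\mu_0^2$, and Theorem 1 gives (3). If $c\le1.6\sigma$, then $\omega<7$.

For the lower bound, a bit with input $x$ has parameter
$$\theta(x)=\frac12\ln\frac{\Phi(x)}{\Phi(-x)}=\sqrt{\frac2\pi}\Big(x+\frac{4-\pi}{6\pi}x^3+\mathcal O(x^5)\Big).\tag{12}$$
The dense pair is admissible for large $d$. Its loss is $h\sum_{j\le d}\xi_j$, where $h=2\theta(r/\sqrt d)$ and the $\xi_j$ are independent signs with mean $-\tanh(h/2)$ under $P$. As $dh^2\to\mu_0^2$, the loss converges in law to $\mathcal N(-\mu_0^2/2,\mu_0^2)$, as found in (Jin & Dai, 2025). Using this pair in every round gives $\delta\to F_{T\mu_0^2}$. Since $F_s$ is strictly increasing in $s$, no smaller parameter is valid. □

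### A.4. Proof of Theorem 3

For randomized response with loss $\pm h$, the operator $\mathsf K$ is
$$\mathsf R_hf(y)=\frac{f(y+h)+f(y-h)}{2\cosh(h/2)}.$$
Let $\mathsf D_h=\mathsf R_h-\mathsf H_{h^2}$. In this subsection, all time parameters are at most $2S$, $h\le1$, and $z=y/\sqrt s$. We first show that randomized response loses to a Gaussian step far from the origin.

**Lemma 5.** *There is $K_0=K_0(S)\ge1$ such that $\mathsf D_hq_t(y)\le0$ whenever $t>0$, $t+h^2\le2S$ and $|y|\ge K_0\sqrt{t+h^2}$.*

*Proof.* Let $a=h^2/t$ and $x=|y|h/t$, so that $x^2\ge K_0^2a(1+a)$. We have
$$\ln\frac{\mathsf R_hq_t(y)}{q_{t+h^2}(y)}=\Big[\frac{h^2}8-\psi\Big(\frac h2\Big)\Big]+\frac{\ln(1+a)-a}2+\Big[\psi(x)-\frac{x^2}{2(1+a)}\Big].$$
The first term is at most $h^4/192$, since $\psi(x)\ge x^2/2-x^4/12$. The second is nonpositive.

The function $x^{-2}\big[(x^2/(2\psi(x)))^2-1\big]$ is positive on $(0,\infty)$, with limits $1/3$ and $1/4$ at the endpoints. Hence $\psi(x)\le x^2/(2\sqrt{1+\kappa_0x^2})$ for some absolute $\kappa_0>0$. If $\kappa_0K_0^2\ge4$, then $\sqrt{1+\kappa_0x^2}\ge1+2a$, and the third term is at most
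$$-\frac{x^2a}{2(1+a)(1+2a)}\le-\frac{K_0^2a^2}{2(1+a)^2}\le-\frac{K_0^2h^4}{8S^2}.$$
It suffices to require also $K_0\ge S$. □

**The potential.** Let $\gamma\ge0$ be smooth, even, nonincreasing on $[0,\infty)$ and supported in $[-2,2]$. For $\eta>0$ and $s\ge s_0\ge\eta^2$, define
$$b_\tau(y)=\frac{q_\tau(y)\,\gamma(y/\sqrt\tau)}{12\tau},\qquad U_s=\int_{s_0}^s\mathsf H_{s-\tau}b_\tau\,d\tau,\qquad V_s=v_s+\eta^2U_s .$$
By the semigroup property,
$$V_{s+h^2}=\mathsf H_{h^2}V_s+\eta^2I,\qquad I=\int_s^{s+h^2}\mathsf H_{s+h^2-\tau}b_\tau\,d\tau\ge0 .\tag{13}$$
Gaussian conditioning gives
$$\mathsf H_{s-\tau}b_\tau(y)=\frac{q_s(y)}{12\tau}\,\mathbb E\gamma\big(\sqrt{\tau/s}\,z+\sqrt{1-\tau/s}\,Z\big).\tag{14}$$
Since $\gamma$ is even and unimodal, the expectation in (14) is largest at $z=0$. There it equals $\mathbb E\gamma(Z)+\mathcal O(\tau/s)$.

**Lemma 6.** *For $h\le\eta$ and $s\ge s_0$, uniformly in $y$,*
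$$\mathsf R_hV_s-V_{s+h^2}=\frac{h^2q_s(y)}{12s}\Big[h^2\Big(1-z^2-\frac s4\Big)-\eta^2\gamma(z)\Big]+\mathcal O\Big(\frac{h^4}{s^{3/2}}\cdot\frac{\eta^2}{s_0}\Big).\tag{15}$$
*The implied constant depends only on $S$ and $\gamma$.*

*Proof.* By (13), the left side is $\mathsf D_hv_s+\eta^2\mathsf D_hU_s-\eta^2I$. Let $\|f\|_{C^j}$ be the largest sup norm of the derivatives of order $0$ to $j$. Taylor expansion of the two operators gives
$$\mathsf D_hf=\mathcal O(h^4\|f\|_{C^4}),\qquad \mathsf D_hf=-\frac{h^4}{12}\Big(f''''-\frac f{16}\Big)+\mathcal O(h^6\|f\|_{C^6}).$$

Both $\mathsf D_h$ and $\partial_y^4-\frac1{16}$ annihilate $e^{-y/2}$. The remainder $v_s-e^{-y/2}=-\mathsf H_se^{-|y|/2}$ has $C^6$ norm $\mathcal O(s^{-5/2})$, because $e^{-|y|/2}$ is bounded and Lipschitz. By (7), $v_s''''-v_s/16=q_s''+q_s/4$. Therefore
$$\mathsf D_hv_s=\frac{h^4q_s}{12s}\Big(1-z^2-\frac s4\Big)+\mathcal O(h^6s^{-5/2}).$$

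Differentiating (14) gives $\|U_s\|_{C^4}=\mathcal O(s^{-5/2}\ln(s/s_0))$, which bounds $\mathsf D_hU_s$. Both $\|b_\tau\|_{C^2}$ and $\|\partial_\tau b_\tau\|_\infty$ are $\mathcal O(\tau^{-5/2})$, so $I=h^2b_s+\mathcal O(h^4s^{-5/2})$. The total error is $\mathcal O\big(\eta^2h^4s^{-5/2}(1+\ln(s/s_0))\big)$. The claim follows from $1+\ln(s/s_0)\le s/s_0$. □

Fix a small $\zeta>0$, and note that $\mathbb E(1-Z^2)_+=2\phi(1)$. Below, $T$ is large, $\mu_0^2=S/T$ and $r^2=\mathcal O(1/T)$.

**Upper bound.** Since $|\psi(\theta)-\psi(\theta')|\le|\theta^2-\theta'^2|/2$, the loss of a bit satisfies
$$|L|\le h:=|\theta-\theta'|+\tfrac12|\theta-\theta'|\,|\theta+\theta'|.$$
By the Cauchy–Schwarz inequality, $h^2\le2(\theta^2+\theta'^2)\big(1+(\theta-\theta')^2/4\big)$. By (12), the values $h^2$ in one round sum to at most some deterministic $\eta^2=\mu_0^2(1+\mathcal O(1/T))$.

Any pair of laws with $|L|\le h$ is obtained from randomized response with loss $\pm h$ by a common Markov kernel (Kairouz et al., 2015). Generate each bit in this way and reveal the randomized responses as well. This can only increase $\delta$. We may thus assume that the loss increments are $\pm h_j$, where $h_j\le\eta$ is determined by the past and $\sum_jh_j^2\le T\eta^2$.

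Choose $\gamma\ge1+\zeta-z^2$ with $\mathbb E\gamma(Z)\le2\phi(1)+2\zeta$, and let $s_0=n_0\eta^2$. We claim that, if $n_0=n_0(S,\gamma,\zeta)$ is large enough, then $\mathsf R_hV_s\le V_{s+h^2}$ for all $h\le\eta$ and $s\ge s_0$.

- Suppose that $|z|\le2+2K_0$. Then $\sqrt s\,q_s(y)$ is bounded below, and the bracket in (15) is at most $-\zeta h^2$. The main term dominates the error once $n_0$ is large.
- Suppose that $|z|>2+2K_0$. By (7) and the definition of $U_s$, the function $V_s-v_0$ is a nonnegative mixture of functions $q_t(\cdot-y_0)$ with $t\le s$ and $|y_0|\le2\sqrt s$. Lemma 5 applies to each of them at $y$. Since $|y|\ge h$, we also have $\mathsf R_hv_0(y)=v_0(y)\le v_{h^2}(y)$. Thus $\mathsf D_hV_s(y)\le0$, and (13) gives the claim.

Let $\bar s=s_0+T\eta^2=S+\mathcal O(1/T)$ and $s_j'=\bar s-\sum_{i\le j}h_i^2$. By the claim and (6), $e^{(y+L_j)/2}V_{s'_j}(y+L_j)$ is a supermartingale. Using $V_s\ge v_0$ and (14), we obtain for all $y$
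$$e^{-y/2}\delta(y)\le V_{\bar s}(y)\le v_{\bar s}(y)+\frac{q_{\bar s}(y)}2\cdot\frac{\eta^2}6\big(\mathbb E\gamma(Z)\ln T+\mathcal O(1)\big).$$
By (8), $v_{\bar s+a}-v_{\bar s}\ge\frac a2(1-\mathcal O(a))\,q_{\bar s}$ uniformly in $y$. Lemma 1 now gives
$$\mu_T^2\le S+\frac{\mu_0^2}6\big(2\phi(1)+2\zeta+o(1)\big)\ln T .\tag{16}$$

**Lower bound.** Let $\eta=\mu_0$. Define $J_0=v_0$ and, pointwise,
$$J_{n+1}=\max\{\mathsf R_\eta J_n,\ \mathsf H_{\eta^2}J_n\}.$$
We first show that $J_T(0)\le v_{\mu_T^2}(0)$. By (12), $2\theta(r)\ge\eta$, so a sparse pair of norm at most $r$ realizes $\mathsf R_\eta$. Define $J_n^{(d)}$ by the same recursion, with $\mathsf H_{\eta^2}$ replaced by the operator $\mathsf K$ of the dense pair in dimension $d$. In each round, choose the pair that attains the maximum at the current accumulated loss. This is an admissible input rule, and by (6) it has $\delta(0)=J_T^{(d)}(0)$.

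The functions $e^{y/2}J_n(y)$ take values in $[0,1]$ and are $1$-Lipschitz. The weak convergence in Section A.3 therefore gives, by induction on $n$, uniform convergence of $e^{y/2}J_n^{(d)}$ to $e^{y/2}J_n$ as $d\to\infty$. Hence $J_T(0)\le v_{\mu_T^2}(0)$.

Now choose $\gamma\le(1-3\zeta-z^2)_+$ with $\mathbb E\gamma(Z)\ge2\phi(1)-4\zeta$. Let $n_0=\lceil\ln^2T\rceil$, $n_1=\lfloor T/\ln T\rfloor$, $s_0=n_0\eta^2$ and $s_1=n_1\eta^2$. Consider $s\in[s_0,s_1]$.

- If $z^2\le1-2\zeta$, the bracket in (15) with $h=\eta$ is at least $\eta^2(2\zeta-s/4)\ge\zeta\eta^2$. Since $\eta^2/s_0\to0$, we get $\mathsf R_\eta V_s(y)\ge V_{s+\eta^2}(y)$.
- If $z^2>1-2\zeta$, then for $\tau\le s+\eta^2$ the distance from $y$ to the support of $b_\tau$ is at least $\zeta\sqrt s/4\ge\zeta\eta(\ln T)/4$. The Gaussian tail bound and (13) give $\mathsf H_{\eta^2}V_s(y)\ge V_{s+\eta^2}(y)-\mathcal O(T^{-3})$.

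Both operators are positive and map the constant $1$ to at most $1$, so the errors add. Starting from $J_{n_0}\ge v_{s_0}=V_{s_0}$, induction gives $J_{n_1}\ge V_{s_1}-\mathcal O(T^{-2})$. Apply $\mathsf H_{\eta^2}$ in the remaining rounds and use (14) at $z=0$:
$$J_T(0)\ge v_S(0)+\frac{q_S(0)}2\cdot\frac{\eta^2}6\Big(\mathbb E\gamma(Z)\ln\frac{n_1}{n_0}-\mathcal O(1)\Big).$$
By (8), $v_{S+a}(0)\le v_S(0)+\frac a2q_S(0)$ for $a\ge0$. Since $\ln(n_1/n_0)=(1+o(1))\ln T$,
$$\mu_T^2\ge S+\frac{\mu_0^2}6\big(2\phi(1)-4\zeta-o(1)\big)\ln T .\tag{17}$$
Letting $\zeta\to0$ in (16) and (17) proves (4). □

### A.5. Proof of Theorem 4

Implied constants depend only on $B$. We may assume that $M$ is large, since otherwise (5) is trivial. Set $\kappa=1$ for Scheme I and $\kappa=2/\pi$ for Scheme II. We use two classical facts.

- A sum of independent Bernoulli variables has a log-concave mass function, and each of its modes is within $1$ of its mean (Darroch, 1964).
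- A sum of independent centered variables with total variance $1$ can be coupled with $Z$ so that their mean absolute difference is at most the sum of the third absolute moments (Goldstein, 2010).

Fix one coordinate in one round, and condition on the past. Worker 1 sends $+1$ with probability $p$ under $P$ and $p+\Delta$ under $Q$. Let $N$ be the total number of $+1$ messages, and let $\nu$ be the variance of the number sent by the other workers. All bit probabilities lie in $[\Phi(-B),\Phi(B)]$, so $\nu$ has order $M$. Let $1+X$ be the likelihood ratio of the released coordinate. It is bounded above and away from $0$, and $\mathbb E_PX=0$.

**Lemma 7.** *Let $a=\kappa\Delta^2/\nu$. There is $K=K(B)$ such that $\mathbb E_P|X|^3\le Ka/\sqrt M$ and $\mathbb E_PX^2\le(1+K/\sqrt M)\,a$. If $|\mathbb E_PN-M/2|\le1$, then also $\mathbb E_PX^2\ge(1-K/\sqrt M)\,a$.*

*Proof.* Let $f$ be the mass function of the other workers' count, and let $\Lambda$ be its cumulant generating function. Define the bounded function
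$$\rho(n)=\frac{f(n-1)-f(n)}{pf(n-1)+(1-p)f(n)} .$$
Then $X=\Delta\rho(N)$ in Scheme I. In Scheme II, $X=\Delta\,\mathbb E_P[\rho(N)\mid\mathbb 1_{\mathcal E}]$, where $\mathcal E=\{N>M/2\}$. With $D=n-\mathbb E_PN$, we claim that
$$\rho(n)=D/\nu+\mathcal O(1/\nu+D^2/\nu^2).\tag{18}$$

If $|D|+2>\nu/2$, this holds because $\rho(n)$ and $D/\nu$ are bounded. This case includes $n\in\{0,M\}$, where $|D|\ge\nu$.

Otherwise, let $e^t=f(n-1)/f(n)$. The law proportional to $f(k)e^{tk}$ is again that of a Bernoulli sum. It has equal masses at $n-1$ and $n$, so $n$ is a mode. Its mean is $\Lambda'(t)$, and hence $|\Lambda'(t)-\Lambda'(0)-D|\le2$. Since $|\Lambda'''|\le\Lambda''$, we have $\nu e^{-|u|}\le\Lambda''(u)\le\nu e^{|u|}$ for all $u$. It follows that $\nu(1-e^{-|t|})\le|D|+2$, so $|t|\le2(|D|+2)/\nu\le1$. The same bounds then give $\nu t=D+\mathcal O(1+\nu t^2)$. Finally, $\rho(n)=(e^t-1)/(1+p(e^t-1))=t+\mathcal O(t^2)$, which proves (18).

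Let $Y=(N-\mathbb E_PN)/\sqrt\nu$. It has a bounded sixth moment and variance $1+\mathcal O(1/M)$. By (18),
$$\|\sqrt\nu\,\rho(N)-Y\|_{L^3(P)}=\mathcal O(M^{-1/2}).\tag{19}$$
This proves the lemma for Scheme I. By Jensen's inequality, it also proves the third-moment bound for Scheme II.

Let $\alpha=P(\mathcal E)$. By (19), it remains to estimate
$$R=\|\mathbb E_P[Y\mid\mathbb 1_{\mathcal E}]\|_{L^2(P)}=\frac{|\mathbb E_P[Y\mathbb 1_{\mathcal E}]|}{\sqrt{\alpha(1-\alpha)}} .$$
Hölder's inequality gives $R=\mathcal O(\min\{\alpha,1-\alpha\}^{1/4})$. So $R\le\sqrt{2/\pi}$ when $\min\{\alpha,1-\alpha\}$ is below a suitable constant. Otherwise, couple $Y$ and $Z$ with $\mathbb E|Y-Z|=\mathcal O(M^{-1/2})$. Among events of probability $\alpha$, a half-line maximizes $|\mathbb E[Z\mathbb 1_{\mathcal E}]|$, so
$$|\mathbb E[Z\mathbb 1_{\mathcal E}]|\le\phi(\Phi^{-1}(\alpha))\le\sqrt{2\alpha(1-\alpha)/\pi}.$$
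The last step uses $4\Phi(x)\Phi(-x)\ge e^{-x^2}$, which follows from Lemma 4. Thus $R\le\sqrt{2/\pi}+\mathcal O(M^{-1/2})$ in all cases.

If $|\mathbb E_PN-M/2|\le1$, then $\mathcal E=\{Y>y_0\}$ with $|y_0|\le\nu^{-1/2}$. Hence $R\ge2(\mathbb E_PY_+-|y_0|)\ge\sqrt{2/\pi}-\mathcal O(M^{-1/2})$. □

We next maximize over the inputs of one round. The index $j$ denotes the coordinate.

**Lemma 8.** *For all inputs, $\sum_j\Delta_j^2/\nu_j\le4\Gamma(r)/(M-1)$. As $d\to\infty$, this bound is approached by inputs with $|\mathbb E_PN_j-M/2|\le1$ for all $j$.*

*Proof.* Let $t_j=(x_j^2+x_j'^2)/2$, and let $u_j$ be the mean of the squared $j$-th inputs of the other workers. Both sequences sum to at most $r^2$. Concavity of $g$ gives
$$\Delta_j^2\le\frac{g(x_j^2)+g(x_j'^2)}2\le g(t_j),\qquad \nu_j\ge\frac{M-1}4\big(1-g(u_j)\big).$$
By Lemma 4, $\sum_jg(t_j)/(1-g(u_j))$ is convex and nondecreasing in $(u_j)$. It is therefore maximized when one $u_j$ equals $r^2$ and the others vanish. Applying $g(t)\le2t/\pi$ in the remaining coordinates bounds the sum by $\Gamma(r)$.

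For tightness, let half of the other workers hold $r\boldsymbol e_1$ and the other half hold $-r\boldsymbol e_1$. Then $|\mathbb E_PN_j-M/2|\le1/2$ for all $j$. Let $t$ attain the maximum in $\Gamma(r)$. Give $\boldsymbol x'=-\boldsymbol x$ first coordinate $\sqrt t$ and all other coordinates $\sqrt{(r^2-t)/(d-1)}$. Since $g'(0)=2/\pi$, the sum converges to the bound. □

It remains to compose the $Td$ coordinates, which we do by Lindeberg's method. Put $\tilde F_s(\ell)=F_s(\ln\ell)$. By (7),
$$\ell^2\tilde F_s''(\ell)=2\,\partial_s\tilde F_s(\ell)=s^{-1/2}\phi\big((\ln\ell-s/2)/\sqrt s\big).$$
For bounded $s$, this gives $\ell^3\tilde F_s'''=\mathcal O(1/s)$ and $\partial_s^2\tilde F_s=\mathcal O(s^{-3/2})$. It also gives $|F_s-F_{s'}|\le|\sqrt s-\sqrt{s'}|$. We have $a=\mathcal O(1/M)$, so for $s\ge1/M$, Taylor expansion in $X$ and Lemma 7 yield, uniformly in $y$,
$$\mathbb E_PF_s\big(y+\ln(1+X)\big)=F_{s+\mathbb E_PX^2}(y)+\mathcal O\Big(\frac a{s\sqrt M}\Big).\tag{20}$$

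Enumerate the coordinates round by round, and define
$$a_j^\pm=\Big(1\pm\frac K{\sqrt M}\Big)a_j,\qquad s_j=\frac1M+\Big(1+\frac K{\sqrt M}\Big)\frac{4\kappa T\,\Gamma(r)}{M-1}-\sum_{i\le j}a_i^+ .$$
By Lemma 8, $s_j\ge1/M$ along every history. Also, $s_0=\mathcal O(1)$ because $\Gamma(r)=\mathcal O(r^2)$. Since $s_{j-1}=\mathcal O(s_j)$, comparison with $\int ds/s$ gives $\sum_ja_j/s_j=\mathcal O(\ln M)$. Apply (20) with $s=s_j$ at step $j$, use $\mathbb E_PX_j^2\le a_j^+$ and the monotonicity of $F_s$, and telescope. For every input rule,
$$\delta(y)\le F_{s_0}(y)+\mathcal O\Big(\frac{\ln M}{\sqrt M}\Big)\le F_{\mu_J^2}(y)+\mathcal O\Big(\frac{\ln M}{\sqrt M}\Big).$$

For the reverse inequality, use the extremal inputs of Lemma 8 in every round. The $a_j$ are now deterministic, and $\mathbb E_PX_j^2\ge a_j^-$. Telescope (20) along $s_j=1/M+\sum_{i>j}a_i^-$, and use $F_0\ge F_{1/M}-M^{-1/2}$ at the last step. For large $d$, this gives $\delta(y)\ge F_{\mu_J^2}(y)-\mathcal O(\ln M/\sqrt M)$ for all $y$.

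By Lemma 1, both uniform bounds transfer to the tradeoff functions, which proves (5). □
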